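# Distributed Inertial Proximal Neurodynamics on Directed Networks: Counterexamples and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article reexamines the convergence theorem of Zhao, He, Zhou, Yu, and Huang for their distributed inertial proximal neurodynamic approach (DIProx-NA) to sparse recovery. That theorem cannot be proved at its stated strength, because it is false: two small networks satisfy its hypotheses and have unbounded trajectories. We recover all of its conclusions for the same dynamics on weight-balanced digraphs under two additional restrictions. The agents must share one consensus gain, and the damping must exceed an explicit data-dependent threshold. The counterexamples show that neither restriction can simply be deleted. The other parameters may differ between agents, and the measurement matrix and the Laplacian need not be small. The proof applies one quadratic estimate to the trajectory and to its velocity, and links the two by a convexity inequality. It also gives weak convergence in Hilbert space whenever an equilibrium exists.**

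***Index Terms*—Counterexample, directed network, inertial neurodynamics, proximal operator, sparse recovery, weak convergence.**

## I. Introduction

A sparse signal is commonly recovered from linear measurements by solving

$$\min_{\mathsf x\in\mathbb R^n}\|\mathsf x\|_1,\quad\text{s.t. }\mathsf A\mathsf x=b. \tag{1}$$

Zhao et al. [1] divided the rows of $\mathsf A$ among $p$ agents on a weight-balanced digraph and proposed DIProx-NA, a primal-dual system of the form

$$\ddot z+\Gamma\dot z+\Theta H(z)=0,\qquad H=\mathrm{Id}-T. \tag{2}$$

Agent $i$ has a damping $\gamma_i$, a gain $\theta_i$, a consensus gain $\alpha_i$, and a measurement gain $\beta_i$, all positive. The main theorem [1, Th. 3], completed by [1, Th. 4], asserts that every trajectory is bounded and converges if

$$\underline\gamma^2\ge 2(1+\omega)\,\bar\theta^2/\underline\theta\quad\text{for some }\omega>0. \tag{3}$$

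Its proof also uses the hypothesis of [1, Lemma 8],

$$2\|A\|+\bar\beta\|A\|^2+\sqrt{\bar\alpha^2+\bar\alpha+1}\,\|L\|\le2, \tag{4}$$

where $A$ is the block-diagonal measurement operator and $L$ is the Laplacian.

Systems of the form (2) are well understood when $H$ is cocoercive. Attouch and Alvarez [2] treated nonexpansive $T$ with scalar damping. Attouch and Maingé [3] found the sharp relation between damping and cocoercivity. Later, Boţ and Csetnek [4] allowed time-dependent scalar coefficients, and the argument in [1] runs parallel to theirs. However, the map $T$ of DIProx-NA is not nonexpansive (Remark 2), so that argument does not apply. Directed graphs add a further difficulty: Gharesifard and Cortés [5] showed that even first-order saddle-point dynamics can fail on them. We know of no earlier valid convergence proof for DIProx-NA.

The contributions of this article are as follows.

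1) We show that the main theorem of [1] is false, even when (4) is assumed (Section V). No proof at full strength can therefore exist.

2) We give a short proof of all its conclusions (Theorems 1 and 2) when (3) and (4) are replaced by

$$\alpha_1=\dots=\alpha_p=\alpha,\qquad \underline\gamma^2>\max\{4,\Lambda\}\,\bar\theta. \tag{5}$$

Here, with $\bar d$ the largest weighted degree,

$$\Lambda=2\alpha\bar d+\bar\beta\|A\|^2+\max\{8\bar d/\alpha,\ 4/\underline\beta\}. \tag{6}$$

In particular, for a common $\alpha$, condition (3) suffices once $2(1+\omega)>\max\{4,\Lambda\}$.

3) We prove in a few lines the conditional statement behind [1]: for any nonexpansive $T$ with a fixed point, (3) implies convergence of (2) (Theorem 3).

Several ingredients are borrowed. The quadratic energy is of the heavy-ball type used in [2], [3], [4]. Applying an energy to the velocity is Krasovskii's method, used for primal-dual flows by Feijer and Paganini [6]. Lemma 2 is a time-domain inequality of Popov and Zames–Falb type [7], and its gap is related to Fukushima's gap function [8]. The bound on the derivative of a convex function in its proof also appears in Gokhale et al. [9]. The eigenvalue test in Section V follows [3, Sec. 2.4]. What is added here is their combination through a factorization of each agent's equation, which accommodates unequal $\gamma_i$ and $\theta_i$.

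Section II collects the tools, and Section III states the distributed problem. Section IV proves convergence, Section V gives the counterexamples, and Section VI concludes.

*Notations:* All spaces are real Hilbert spaces, and $K^T$ is the adjoint of $K$. We write $\|w\|_M^2=\langle w,Mw\rangle$ and $\mathsf L^q=\mathsf L^q([0,+\infty))$. An overbar or underbar on a parameter denotes its maximum or minimum over the agents. The zero set of $H$ is $\operatorname{zer}H$. Relations between time derivatives hold almost everywhere.

## II. Preliminaries

### A. Convex Functions and Proximal Operator

We use the following textbook facts [10]. A continuous convex function $\varphi$ with real values is locally Lipschitz, is weakly lower semicontinuous, and has a subgradient at every point. Its proximal operator is nonexpansive, and $P=\operatorname{prox}_\varphi(w)$ if and only if $w-P\in\partial\varphi(P)$.

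### B. Algebraic Graph Theory

A digraph with weights $a_{ij}\ge0$ has the Laplacian $(Lu)_i=\sum_ja_{ij}(u_i-u_j)$. Put $\bar d=\max_i\sum_ja_{ij}$. The digraph is weight-balanced if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. In that case $2\langle Lu,u\rangle=\sum_{i,j}a_{ij}\|u_i-u_j\|^2$, and the Cauchy–Schwarz inequality in each row gives

$$\|Lu\|^2\le2\bar d\,\langle Lu,u\rangle. \tag{7}$$

### C. Auxiliary Lemmas of Convergence

*Lemma 1 (Opial [11]; see [4] for this form):* Let $\mathbb S$ be a nonempty subset of a Hilbert space, and let $z(t)$, $t\ge0$, be a curve in that space. Suppose that $\|z(t)-z^*\|$ has a finite limit for each $z^*\in\mathbb S$, and that all weak sequential cluster points of $z(t)$ as $t\to+\infty$ lie in $\mathbb S$. Then $z(t)$ converges weakly to a point of $\mathbb S$.

The next lemma handles the nonsmooth term.

*Lemma 2:* Let $\varphi$ be real-valued, convex, and continuous, let $r>0$, and let $\zeta$ be a $C^1$ curve. Suppose that $P=\zeta+r\dot\zeta$ and $g$ are locally Lipschitz curves with $g(t)\in\partial\varphi(P(t))$. Then the gap

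$$\delta=\varphi(\zeta)-\varphi(P)-\langle g,\zeta-P\rangle\ge0$$

is locally Lipschitz and satisfies

$$\langle g-g^*,\zeta-x^*\rangle\ge-\delta\quad\text{whenever }g^*\in\partial\varphi(x^*), \tag{8}$$

$$\langle\dot g,\dot\zeta\rangle\ge\dot\delta/r+\delta/r^2. \tag{9}$$

*Proof:* Adding $\varphi(x^*)\ge\varphi(P)+\langle g,x^*-P\rangle$ and $\varphi(\zeta)\ge\varphi(x^*)+\langle g^*,\zeta-x^*\rangle$ gives (8).

The functions $P$, $g$, $\varphi(P)$, and $\varphi(\zeta)$ are locally Lipschitz, and hence so is $\delta$. Fix $t>0$ at which all four are differentiable. The function $s\mapsto\varphi(P(s))-\langle g(t),P(s)\rangle$ is minimal at $s=t$, so $\frac{d}{dt}\varphi(P)=\langle g,\dot P\rangle$. Likewise, $\frac{d}{dt}\varphi(\zeta)=\langle h,\dot\zeta\rangle$ for any $h\in\partial\varphi(\zeta(t))$. Therefore

$$\dot\delta=\tfrac1r\langle h-g,P-\zeta\rangle+r\langle\dot g,\dot\zeta\rangle\le-\delta/r+r\langle\dot g,\dot\zeta\rangle,$$

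because $\langle h,P-\zeta\rangle\le\varphi(P)-\varphi(\zeta)$. This is (9). ■

## III. Problem Transformation

We treat the finite-dimensional and Hilbert space statements of [1] together. Agent $i$ holds a variable $x_i\in\mathcal X$, a continuous convex function $f_i:\mathcal X\to\mathbb R$, a bounded linear operator $A_i$, and data $b_i$. Put

$$f(x)=\sum_if_i(x_i),\quad A=\operatorname{bldiag}\{A_1,\dots,A_p\},\quad K=\begin{pmatrix}A\\L\end{pmatrix},\quad\hat b=\begin{pmatrix}b\\0\end{pmatrix}.$$

Following [1] and [12], the distributed problem is

$$\min_x f(x),\quad\text{s.t. }Kx=\hat b. \tag{10}$$

In the *sparse recovery case*, $\mathcal X=\mathbb R^n$, $f_i=\|\cdot\|_1$, and the $A_i$ are the row blocks of a matrix $\mathsf A$ of full row rank.

*Assumption 1:* The digraph is strongly connected and weight-balanced.

*Assumption 2:* Some pair $(x^*,y^*)$ satisfies the Karush–Kuhn–Tucker conditions

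$$Kx^*=\hat b,\qquad-K^Ty^*\in\partial f(x^*). \tag{11}$$

*Remark 1:* Any $x^*$ satisfying (11) solves (10). In the sparse recovery case, (10) is equivalent to (1), since $Lx=0$ means that all $x_i$ agree. Assumption 2 is then automatic. Indeed, the problem is feasible and coercive, and a minimizer of a finite convex function under affine constraints in finite dimensions has a multiplier.

## IV. Convergence of DIProx-NA for Problem (10) Under Directed Graphs

Let $y=(\lambda,\mu)$ and $z=(x,y)$, where agent $i$ owns $(x_i,\lambda_i,\mu_i)$. The operators $\Gamma,\Theta,\boldsymbol\alpha,\boldsymbol\beta$ multiply the variables of agent $i$ by $\gamma_i,\theta_i,\alpha_i,\beta_i$, respectively. Define

$$G_1(z)=\boldsymbol\alpha Lx+\boldsymbol\beta A^T(Ax-b)+K^Ty,\qquad P=\operatorname{prox}_f\big(x-G_1(z)\big).$$

DIProx-NA [1, eq. (17)] is the system (2) with

$$H(z)=\big(x-P,\ \hat b-Kx\big). \tag{12}$$

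The zeros of $H$ are exactly the solutions of (11). Since $H$ is globally Lipschitz, each initial condition gives a unique global $C^2$ trajectory, and $\ddot z$ is locally Lipschitz.

Set $g=x-G_1(z)-P$, so that $g_i\in\partial f_i(P_i)$. Then $H(z)=G(z)+(g,0)$, where the affine map $G(z)=(G_1(z),\hat b-Kx)$ has the linear part

$$B=\begin{pmatrix}Q&K^T\\-K&0\end{pmatrix},\qquad Q=\boldsymbol\alpha L+\boldsymbol\beta A^TA.$$

Put $M=\Theta^{-1}$, $C=\Theta^{-1}\Gamma$, and $\mathcal Dw=M\ddot w+C\dot w+Bw$. Let $z^*\in\operatorname{zer}H$, and let $g^*\in\partial f(x^*)$ be the value of $g$ at $z^*$. Then (2) and its time derivative read

$$\mathcal D(z-z^*)=-(g-g^*,0),\qquad\mathcal D\dot z=-(\dot g,0). \tag{13}$$

We estimate both equations with the same energy. Let $\tau=2/\underline\gamma$ and $N=\tau C-M$. The diagonal entries of $N$ are $(\tau\gamma_i-1)/\theta_i\ge1/\bar\theta$. For a curve $w$ with locally Lipschitz derivative, define

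$$S[w]=\frac1{2\tau}\Big(\|w+\tau\dot w\|_M^2+\|w\|_N^2\Big).$$

Differentiating and using $M+N=\tau C$ gives

$$\frac{d}{dt}S[w]+\|\dot w\|_N^2=\langle M\ddot w+C\dot w,\ w+\tau\dot w\rangle. \tag{14}$$

*Lemma 3:* Let Assumption 1 and (5) hold, and put $\varepsilon=1/\bar\theta-\tau^2\Lambda/4>0$. For $w=(u,v)$, the energy $E[w]=S[w]+\tau\langle v,Ku\rangle$ satisfies

$$E[w]\ge\frac{\varepsilon}{2\tau}\|w\|^2,\qquad\frac{d}{dt}E[w]+\varepsilon\|\dot w\|^2\le\langle\mathcal Dw,\ w+\tau\dot w\rangle. \tag{15}$$

*Proof:* Write $\langle Qu,u\rangle=X+Y$ with $X=\alpha\langle Lu,u\rangle$ and $Y=\sum_i\beta_i\|A_iu_i\|^2$. By (7),

$$\|Qu\|\le\sqrt{2\alpha\bar dX}+\sqrt{\bar\beta\|A\|^2Y},\qquad\|Ku\|^2\le2\bar dX/\alpha+Y/\underline\beta.$$

The Cauchy–Schwarz inequality and (6) then give

$$\|Qu\|^2+4\|Ku\|^2\le\Lambda\langle Qu,u\rangle. \tag{16}$$

Since $\Lambda\langle Qu,u\rangle\le\|Qu\|^2+\Lambda^2\|u\|^2/4$, we get $\|K\|\le\Lambda/4$. Thus $|\langle v,Ku\rangle|\le\Lambda\|w\|^2/8$, which proves the lower bound on $E$.

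Next, by (16),

$$\begin{aligned}\langle Bw,w+\tau\dot w\rangle-\tau\frac{d}{dt}\langle v,Ku\rangle&=\langle Qu,u\rangle+\tau\langle Qu,\dot u\rangle-2\tau\langle Ku,\dot v\rangle\\&\ge\langle Qu,u\rangle-\tau\sqrt{\Lambda\langle Qu,u\rangle}\,\|\dot w\|\\&\ge-\tfrac14\tau^2\Lambda\|\dot w\|^2.\end{aligned}$$

Combining this with (14) proves the second inequality. ■

*Theorem 1:* Let Assumptions 1 and 2 and condition (5) hold. Then every trajectory of DIProx-NA has the following properties:

1) $z$ is bounded, and $\dot z$, $\ddot z$, and $H(z)$ belong to $\mathsf L^2$;
2) $\dot z(t)$, $\ddot z(t)$, and $H(z(t))$ tend to $0$ as $t\to+\infty$.

*Proof:* 1) By (2) and (12), $P_i=x_i+(\gamma_i\dot x_i+\ddot x_i)/\theta_i$. The polynomial $\theta_ir^2-\gamma_ir+1$ is negative at $r=\tau$, because $\theta_i\tau^2<1$ and $\gamma_i\tau\ge2$. It therefore has roots $0<r_{i1}<\tau<r_{i2}$, with sum $\gamma_i/\theta_i$ and product $1/\theta_i$. Set

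$$\zeta_{i1}=x_i+r_{i2}\dot x_i,\qquad\zeta_{i2}=x_i+r_{i1}\dot x_i.$$

Then

$$P_i=\zeta_{ik}+r_{ik}\dot\zeta_{ik}\quad(k=1,2),\qquad x_i+\tau\dot x_i=\sigma_{i1}\zeta_{i1}+\sigma_{i2}\zeta_{i2},$$

where $\sigma_{i1},\sigma_{i2}$ are positive constants with sum $1$.

Let $\delta_{ik}$ be the gap of Lemma 2 for $(f_i,r_{ik},\zeta_{ik},g_i)$. Put

$$\delta=\sum_{i,k}\sigma_{ik}\delta_{ik},\qquad\Phi=\sum_{i,k}\sigma_{ik}\delta_{ik}/r_{ik},\qquad\bar r=\max_ir_{i2}.$$

Apply (15) to the two equations in (13). Bound the right-hand sides by summing (8) and (9), respectively, with the weights $\sigma_{ik}$. This yields

$$\frac{d}{dt}E[z-z^*]+\varepsilon\|\dot z\|^2\le-\langle g-g^*,\,x+\tau\dot x-x^*\rangle\le\delta, \tag{17}$$

$$\frac{d}{dt}E[\dot z]+\varepsilon\|\ddot z\|^2\le-\langle\dot g,\,\dot x+\tau\ddot x\rangle\le-\dot\Phi-\delta/\bar r^2. \tag{18}$$

The functions $E$, $\Phi$, and $\delta$ are nonnegative. Integrating (18) shows that $\ddot z\in\mathsf L^2$ and $\delta\in\mathsf L^1$. Then (17) shows that $\dot z\in\mathsf L^2$. It also shows that $E[z-z^*]-\int_0^t\delta$ is nonincreasing and bounded below, so $E[z-z^*]$ has a finite limit. Hence $z$ is bounded by (15), and $H(z)\in\mathsf L^2$ by (2).

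2) If a locally Lipschitz curve $h$ satisfies $h,\dot h\in\mathsf L^2$, then $\|h\|^2$ and its derivative are integrable, so $h(t)\to0$. This applies to $\dot z$. It also applies to $H(z)$, because $H$ is Lipschitz. Finally, $\ddot z\to0$ by (2). ■

*Theorem 2:* Under the hypotheses of Theorem 1, $z(t)$ converges weakly to a point of $\operatorname{zer}H$. In the sparse recovery case, all $x_i(t)$ converge in norm to the same solution of (1).

*Proof:* We apply Lemma 1 in the equivalent Hilbert norm $\|\cdot\|_C$. Let $z^*\in\operatorname{zer}H$. Since $z$ is bounded, $\dot z\to0$, and $K(x-x^*)=Kx-\hat b\to0$, we have

$$E[z-z^*]=\tfrac12\|z-z^*\|_C^2+o(1).$$

Thus $\|z-z^*\|_C$ has a finite limit.

Now let $z(t_k)\rightharpoonup(\tilde x,\tilde y)$ with $t_k\to+\infty$. From $H(z)\to0$ we obtain, along this sequence,

$$P\rightharpoonup\tilde x,\qquad KP\to\hat b=K\tilde x,\qquad g+K^Ty\to0.$$

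For any $\xi$, the inclusion $g\in\partial f(P)$ gives $f(\xi)\ge f(P)-\langle y,K\xi-KP\rangle+o(1)$. By weak lower semicontinuity,

$$f(\xi)\ge f(\tilde x)-\langle K^T\tilde y,\xi-\tilde x\rangle.$$

So $(\tilde x,\tilde y)$ satisfies (11), and Lemma 1 applies. The last assertion follows from Remark 1. ■

The corrected theorem is now proved. Identity (14) also settles the conditional version of the statement in [1], in which nonexpansiveness is taken as a hypothesis.

*Theorem 3:* In (2), let $T$ be any nonexpansive map with a fixed point. Suppose that $\underline\gamma^2>2\bar\theta$, which follows from (3). Then conclusions 1) and 2) of Theorem 1 hold, and $z(t)$ converges weakly to a point of $\operatorname{zer}H$.

*Proof:* Expanding $\|Tz-Tz'\|^2\le\|z-z'\|^2$ gives

$$\langle H(z)-H(z'),z-z'\rangle\ge\tfrac12\|H(z)-H(z')\|^2. \tag{19}$$

For $z^*\in\operatorname{zer}H$, (14) and (19) yield

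$$\frac{d}{dt}S[z-z^*]\le-\|\dot z\|^2/\bar\theta+\tau\|\dot z\|\,\|H(z)\|-\tfrac12\|H(z)\|^2.$$

The quadratic form on the right is negative definite, since $\tau^2<2/\bar\theta$. Hence $S[z-z^*]$ converges, $z$ is bounded, and $\dot z,H(z)\in\mathsf L^2$. By (2), $\ddot z\in\mathsf L^2$ as well. Conclusion 2) and the convergence of $\|z-z^*\|_C$ follow as before. If $z(t_k)\rightharpoonup\tilde z$ with $t_k\to+\infty$, then (19) for the pair $z(t_k),\tilde z$ gives $H(\tilde z)=0$ in the limit. Lemma 1 completes the proof. ■

*Remark 2:* Theorem 3 does not cover DIProx-NA in the sparse recovery case, for any choice of parameters. At the point $x=0$, $\lambda_i=\beta_ib_i$, $\mu=0$, the argument of the soft threshold $\operatorname{prox}_f$ is zero. Near that point, therefore,

$$T(x,y)=(0,\ y+Kx-\hat b),$$

whose Lipschitz constant is $\sqrt{1+\|K\|^2}>1$. Thus [1, Lemma 8] is false. The error is in [1, eq. (30)], where the Baillon–Haddad theorem, a result about gradients, is applied to the nongradient map $G$.

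## V. Counterexamples

This section concerns the sparse recovery case with $\gamma_i=\gamma$ and $\theta_i=\theta$ for all $i$. The entries of $g$ lie in $[-1,1]$, so $H(z)-Bz$ is bounded on the whole space. An instability of the linear part therefore carries over to DIProx-NA.

*Lemma 4:* Suppose that $B$ has an eigenvalue $\kappa$ with

$$\gamma^2\operatorname{Re}\kappa<\theta(\operatorname{Im}\kappa)^2. \tag{20}$$

Then $z$, $\dot z$, and $H(z)$ are all unbounded for a nonempty open set of initial conditions.

*Proof:* Put $\Delta=\gamma^2-4\theta\kappa$. By (20), $|\Delta|^2>(\gamma^2+4\theta\operatorname{Re}\kappa)^2$. Hence the principal square root satisfies $2(\operatorname{Re}\sqrt\Delta)^2=|\Delta|+\operatorname{Re}\Delta>2\gamma^2$. So the root $s=(\sqrt\Delta-\gamma)/2$ of $s^2+\gamma s+\theta\kappa$ has positive real part.

Choose a complex vector $\ell\ne0$ with $\ell^TB=\kappa\ell^T$, and set $\psi=\ell^T(\dot z+(s+\gamma)z)$. Then

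$$\dot\psi-s\psi=\theta\,\ell^T\big(Bz-H(z)\big).$$

The right-hand side is bounded in modulus by a constant $R$ that does not depend on the trajectory. Consequently,

$$|\psi(t)|\ge e^{t\operatorname{Re}s}\big(|\psi(0)|-R/\operatorname{Re}s\big).$$

If $|\psi(0)|>R/\operatorname{Re}s$, then $\psi$ grows exponentially. A bounded $\dot z$ would allow only linear growth, so $\dot z$ is unbounded. By (2), a bounded $H(z)$ would make $\dot z$ bounded, so $H(z)$ is unbounded. Since $H$ is Lipschitz, $z$ is unbounded too. ■

In both examples, $n=p+1$, $\mathsf A=\frac14(I_p\ \ 0)$, agent $i$ holds row $i$, $\beta_i=1$, and $b$ is arbitrary. Thus $\mathsf A$ has full row rank and $\|A\|=1/4$. Let $L_p$ be the $p\times p$ Laplacian matrix. On the last coordinates of the $x_i$ and $\mu_i$, the matrix $B$ restricts to

$$B_0=\begin{pmatrix}\operatorname{diag}(\alpha_i)L_p&L_p^T\\-L_p&0\end{pmatrix}.$$

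The zero column of $\mathsf A$ only eases the computation, since the strict inequality (20) survives small perturbations.

*Example 1 (The damping threshold must depend on the data):* Take $p=2$, $a_{12}=a_{21}=1/2$, and $\alpha_1=\alpha_2=\alpha\le1/4$. Then $\|L\|=1$, and (4) holds because its left-hand side is at most $9/16+\sqrt{21}/4<2$.

Since $L_2$ is symmetric with eigenvalue $1$, the matrix $B_0$ has the eigenvalues $(\alpha\pm\mathrm i\sqrt{4-\alpha^2})/2$. Condition (20) becomes

$$\gamma^2/\theta<2/\alpha-\alpha/2. \tag{21}$$

The values $\gamma=2$, $\theta=1$, $\alpha=1/4$ satisfy (21), and they satisfy (3) with $\omega=1$. By Lemma 4, Theorems 3 and 4 of [1] are false.

The parameter ranges in [1, eq. (36)] do not prevent this. Here they read $\bar\beta>40$ and, for $\bar\beta=56$, $\bar\alpha<(\sqrt{13}-1)/2$. They are met by changing $\beta_i$ to $56$, which leaves $B_0$ unchanged.

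For any $\gamma$ and $\theta$, (21) holds when $\alpha$ is small enough. So no absolute constant can replace $\max\{4,\Lambda\}$ in (5). More precisely, with $\beta_i=1$ we have $\Lambda=4/\alpha+\alpha+1/16$. On this family, the threshold (5) is therefore asymptotically within a factor of $2$ of the best possible as $\alpha\to0$.

*Example 2 (Unequal consensus gains can defeat every damping):* Take $p=3$, $(\alpha_1,\alpha_2,\alpha_3)=(\eta,\eta,1)$ with $\eta=1/100$, and

$$L_3=\frac15\begin{pmatrix}2&-2&0\\-1&2&-1\\-1&0&1\end{pmatrix}.$$

This digraph satisfies Assumption 1. The Frobenius norm gives $\|L\|\le4/5$, so the left-hand side of (4) is at most $9/16+4\sqrt3/5<2$.

A Schur complement gives $\det(sI+5B_0)=\det(s^2I+W)$, where

$$W=\begin{pmatrix}2\eta s+6&-2\eta s-6&0\\-\eta s-6&2\eta s+8&-\eta s-2\\-s&-2&s+2\end{pmatrix}.$$

The matrix $W$ is singular and has trace $(4\eta+1)s+16$. Its principal $2\times2$ minors sum to $(2\eta^2+4\eta)s^2+(16\eta+14)s+36$. Hence, exactly,

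$$\det(sI+5B_0)=s^2\big(s^4+1.04s^3+16.0402s^2+14.16s+36\big).$$

By the Routh–Hurwitz criterion and continuity, a real quartic $s^4+q_1s^3+q_2s^2+q_3s+q_4$ with no root in the open right half-plane satisfies $q_1q_2q_3\ge q_3^2+q_1^2q_4$. Here the left-hand side is below $237$ and the right-hand side is above $239$. So the quartic has a root with positive real part, and $B_0$ has an eigenvalue with negative real part. Thus (20) holds, and unbounded trajectories exist, for all $\gamma,\theta>0$.

## VI. Conclusion

The convergence theorem of [1] is false as stated. Its conclusions hold for the unchanged dynamics when the agents share a consensus gain and $\underline\gamma^2>\max\{4,\Lambda\}\bar\theta$, provided an equilibrium exists, as it always does in sparse recovery. The proof reduces to the two inequalities (17) and (18), and it needs neither nonexpansiveness of $T$ nor maximal monotone operator theory.

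Condition (5) is sufficient, and we do not claim that it is necessary. The constant $4$ comes from the real factorization in Theorem 1 and may be improvable when $\Lambda$ is small. The common gain $\alpha$ is a global parameter. Example 2 shows that some restriction on the $\alpha_i$ is unavoidable, but we have not determined which unequal gains are admissible.
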